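\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,ruled,noend]{algorithm2e}
\usepackage{hyperref}

\newcommand{\K}{\mathcal K}
\newcommand{\A}{\mathcal A}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\W}{\mathcal W}
\newcommand{\Core}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Online Nonstochastic Control Beyond Convex Safety Constraints: Lower Bounds and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

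\begin{abstract}
Jiang, Hutchinson and Alizadeh showed that a known linear system with a strictly safe linear policy can be controlled safely with $\tilde{\mathcal O}(\sqrt T)$ regret under any convex constraints. We study how far convexity can be relaxed. In dimension at least three, a closed state constraint set with the origin in its interior permits sublinear regret for all such systems with convex input constraints if and only if its symmetric star-shaped core is convex. We then consider nonconvex instances in which mixing any safe linear policy with the strictly safe one, with weight $\delta$, leaves a safety margin $\phi(\delta)$. For every convex, $1/4$-Lipschitz $\phi$ that vanishes only at zero, we determine the worst-case expected regret against an oblivious adversary, up to factors independent of $\phi$ and $T$. For $\phi(\delta)\propto\delta^q$ the rate is $\sqrt T$ if $1\le q<2$, $\sqrt{T\log T}$ if $q=2$, and $T^{1-1/q}$ if $q>2$. All these lower bounds hold on one five-dimensional system, where deterministic algorithms suffer linear regret. The matching algorithm is randomized and never violates the constraints, but it is not computationally efficient.
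\end{abstract}

\section{Introduction}

In online nonstochastic control, an agent steers a linear system through adversarial costs and disturbances and is compared with the best linear policy in hindsight \cite{agarwal}. Li, Das and Li \cite{li} obtained $\tilde{\mathcal O}(\sqrt T)$ regret while enforcing affine constraints at every step. Jiang, Hutchinson and Alizadeh \cite{jiang} extended this guarantee to all convex constraints with their OGD-BZC algorithm.

Collision avoidance, one of the applications that motivate \cite{jiang}, leads to constraints that are not convex, so it is natural to ask whether the extension can be continued. The step in \cite{jiang} that replaces the affine analysis is a geometric fact: in a convex set, moving a safe trajectory a fraction $\delta$ of the way toward a strictly safe one creates a buffer \emph{proportional to} $\delta$ (see the proof of Lemma 2 there). Near an obstacle the buffer may be of order $\delta^2$, or there may be none.

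This paper makes two contributions. (i) We prove a converse to the result of \cite{jiang}. For \emph{every} state constraint set in dimension at least three whose symmetric star-shaped core is nonconvex, there is a system with a strictly safe linear policy on which all safe algorithms have linear regret. If the core is convex, $\mathcal O(\sqrt T)$ regret is always attainable under convex input constraints. (ii) When mixing creates a buffer $\phi(\delta)$, for a profile $\phi$ as in Definition \ref{def:profile}, we show that the minimax expected regret against an oblivious adversary has the order of the solution $R$ of
\begin{equation}\label{eq:R}
R^2=T\int_0^R\psi(s)\,ds,\qquad\text{where }\ \psi'=-\phi(\psi),\quad\psi(0)=1 .
\end{equation}
Here the system parameters are held fixed, and the worst case is taken over instances with profile $\phi$. In particular, for randomized algorithms the $\sqrt T$ rate survives for buffers of order $\delta^q$ exactly when $q<2$. Circular obstacles can already break it.
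\\

\noindent\textbf{Related Work:}
The closest results fall into four groups.

\textit{Online Control with Constraints:}
Besides \cite{li,jiang}, adversarial and time-varying constraints are studied in \cite{liu,zhou}. Asgari and Neely \cite{asgari} find the minimax regret of a constrained storage system, which is of order $\sqrt T$ for a fixed system. Saligrama \cite{saligrama} shows that safety can force linear regret when an active constraint direction is unknown. In our lower bounds the agent knows the system, the constraints and even the disturbance sequence.

\textit{Switching Among Policies:}
Xu \cite{xu} reduces unconstrained online control to online learning with switching costs by tracking simulated trajectories, and obtains $\mathcal O(\sqrt{T\log N})$ regret against $N$ policies. Nakamura, Ito and Ishii \cite{nakamura} obtain this rate for nonlinear systems by lazy sampling. We use the tracking law of \cite{xu}. Our lower bound shows that under nonconvex constraints two linear policies can already force a larger rate.

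\textit{Nonconvex Safety Sets:}
Snyder et al.\ \cite{snyder} prove $\tilde{\mathcal O}(\sqrt T)$ regret for obstacle avoidance, with obstacles entering the objective rather than the constraints. Hutchinson, Turan and Alizadeh \cite{hutchinson} bound the regret of a safe bandit problem from above by the \emph{sharpness} of a possibly nonconvex set, that is, its distance to its own shrinkage. Our profile $\phi$ is a relative of the inverse of sharpness, measured along mixtures of trajectories. We know of no earlier matching bounds for nonstochastic control under nonconvex hard constraints.

\textit{Online Learning:}
Our algorithm borrows online gradient descent (OGD) from \cite{zinkevich}, the reuse of randomness to make switches rare from \cite{kalai,geulen}, and a multiscale tree of experts from \cite{cesa}. Repeating losses in blocks is a standard device in lower bounds for delayed prediction \cite{weinberger}. The new ingredients are a buffer that opens in advance of each possible switch, and a law for the block lengths under which opening the buffer costs at least as much as it can gain.
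\\

\noindent\textbf{Paper Overview:}
Section \ref{sec:problem} states the problem and Section \ref{sec:prelim} introduces the rate \eqref{eq:R}. Section \ref{sec:alg} describes the algorithm. Section \ref{sec:results} states the theorems and proves the lower bound. Section \ref{sec:examples} gives two examples, and Section \ref{sec:conclusion} concludes. The remaining proofs are in the Appendix.

\subsection{Basic Notations}
We write $\norm{\cdot}$ for the Euclidean or spectral norm, $s_+=\max\{s,0\}$, and $[-v,v]=\{\lambda v:|\lambda|\le1\}$. As in \cite{hutchinson,jiang}, the shrinkage $\mathcal D_r$ of a set $\mathcal D$ consists of the points $x$ such that $x+y\in\mathcal D$ whenever $\norm{y}_\infty\le r$. Asymptotic notation hides factors that do not depend on $T$, and $\tilde{\mathcal O}$ also hides logarithms.

\section{Problem Formulation}\label{sec:problem}
We use the model of \cite{jiang} without its convexity requirement. The known dynamics are
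\begin{equation}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,
\end{equation}
with $x_t\in\R^n$, $u_t\in\R^m$ and $w_t\in\W=\{w:\norm{w}_\infty\le\overline w\}$, where $\overline w>0$. For $t=0,\dots,T$ the agent sees $x_t$, picks $u_t$, and is then shown the cost function $c_t$. Throughout, $T\ge2$.

\textbf{Safety Constraints.}
The sets $\X\subseteq\R^n$ and $\U\subseteq\R^m$ are known and closed, and each has the origin in its interior. An algorithm may be randomized and may know $T$. It is \emph{safe} if, for all costs and disturbances, $(x_t,u_t)\in\X\times\U$ for every $t\le T$ with probability one.

\textbf{Performance Metric.}
Let $(x_t^K,u_t^K)$ be the trajectory of the policy $u=-Kx$.

\begin{definition}[Strong Stability \cite{cohen}]
For $\kappa>1$ and $\gamma\in(0,1]$, a gain $K$ is $(\kappa,\gamma)$-strongly stable if $A-BK=QLQ^{-1}$ with $\norm L\le1-\gamma$ and $\norm K,\norm Q,\norm{Q^{-1}}\le\kappa$. We put $\kappa_B=\max\{\norm B,1\}$.
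\end{definition}

Let $\K$ be the set of $(\kappa,\gamma)$-strongly stable gains that are safe up to time $T$, and let $J_T=\sum_{t=0}^Tc_t(x_t,u_t)$. The regret is
\[
\Reg_T(\A)=\sup_{\{c_t,w_t\}}\Big(\E J_T(\A)-\inf_{K\in\K}J_T(K)\Big).
\]
The supremum is over sequences fixed before play, so the adversary is oblivious. For deterministic algorithms this is no restriction.

\begin{assumption}[Loss Function]\label{as:cost}
Each $c_t$ is convex and differentiable. There is a known $G>0$ such that, for every $D\ge1$, we have $|c_t|\le GD^2$ and $\norm{\nabla_xc_t},\norm{\nabla_uc_t}\le GD$ whenever $\norm x,\norm u\le D$.
\end{assumption}

Assumption \ref{as:cost} is always in force. The next assumption is the one made in \cite{jiang}.

\begin{assumption}[Strictly Safe Policy]\label{as:strict}
There are $\epsilon_*>0$ and a $(\kappa,\gamma)$-strongly stable $K_{ss}$ whose trajectory stays in $\X_{\epsilon_*}\times\U_{\epsilon_*}$ for all $t\ge0$ and all disturbances.
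\end{assumption}

Theorem \ref{thm:convex} will show that this is not enough for nonconvex sets. We therefore quantify the buffer that mixing with $K_{ss}$ creates.

\begin{definition}[Buffer Profile]\label{def:profile}
A \emph{profile} is a convex, $\frac14$-Lipschitz function $\phi:[0,1]\to[0,\infty)$ that vanishes at $0$ and nowhere else.
\end{definition}

\begin{assumption}[Buffer under Mixing]\label{as:buffer}
There are a known profile $\phi$ and a known $K_{ss}\in\K$ such that, for all $K\in\K$, $\delta\in[0,1]$, $t\le T$ and all disturbances,
\[
(1-\delta)(x_t^K,u_t^K)+\delta\,(x_t^{K_{ss}},u_t^{K_{ss}})\in\X_{\phi(\delta)}\times\U_{\phi(\delta)} .
\]
\end{assumption}

For convex $\X$ and $\U$, Assumption \ref{as:strict} implies Assumption \ref{as:buffer} with $\phi(\delta)=\min\{\epsilon_*,\frac14\}\,\delta$. Indeed, perturbing the mixture by $y$ is the same as perturbing the trajectory of $K_{ss}$ by $y/\delta$.

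\section{Preliminaries}\label{sec:prelim}
A buffer $\phi(\delta)$ allows the mixing weight to change by about $\phi(\delta)$ per step. The function $\psi$ in \eqref{eq:R} is thus, up to a change of time scale, the weight from which $K_{ss}$ can be reached in $s$ steps. We write $\Psi(S)=\int_0^S\psi(s)\,ds$. The following facts are proved in Appendix \ref{app:support}.

\begin{proposition}\label{prop:psi}
For every profile $\phi$ and all $s,s'\ge0$:
\begin{enumerate}
\item[(a)] $\psi$ is convex, decreases to $0$, and satisfies $\psi(s)\ge e^{-s/4}$;
\item[(b)] $\psi(s+s')\ge\psi(s)\psi(s')$;
\item[(c)] $\phi(\psi(s'))\le e^{|s-s'|/4}\phi(\psi(s))$;
\item[(d)] the equation $R^2=T\Psi(R)$ has a unique positive solution $R_\phi(T)$. It satisfies $\sqrt T\le R_\phi(T)\le T$ and $R_\phi(T)=o(T)$.
\end{enumerate}
\end{proposition}

We abbreviate $R=R_\phi(T)$. The agent can recover past disturbances, so after step $t$ it knows $\ell_t(K):=c_t(x_t^K,u_t^K)$ for every $K$.

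\begin{proposition}\label{prop:lip}
Let $b=\kappa^2\sqrt n\,\overline w/\gamma$, $G_0=G(\kappa b+1)$ and $L_0=3G_0\kappa^3\kappa_Bb/\gamma$. For all $K,K'\in\K$,
\[
\norm{x_t^K}\le b,\qquad\norm{u_t^K}\le\kappa b,\qquad|\ell_t(K)-\ell_t(K')|\le L_0\norm{K-K'} .
\]
\end{proposition}

\section{The OGD-ABZ Algorithm}\label{sec:alg}
An average of two safe trajectories may now be unsafe. Our algorithm, OGD with Anticipatory Buffer Zones (OGD-ABZ), therefore follows one randomly chosen gain $K_t$ at a time, and passes through $K_{ss}$ whenever it changes gains. The passage is slow, so it must begin before the switch is certain. The design has two components.

\textbf{Constructing the Policy Tree:}
Let $d=mn$ and $I=d\lceil\log_2T\rceil$. Bisect the cube $[-\kappa,\kappa]^{m\times n}\supseteq\K$ repeatedly, cycling through the coordinates, to obtain a binary tree of depth $I$. The children of a node $v$ are $v0$ and $v1$. If one half of a cell misses $\K$, both children receive the other half. Each leaf $v$ is assigned a gain $K_v\in\K$ in its cell. A cell at depth $i$ has Frobenius diameter at most $4\kappa\sqrt d\,2^{-i/d}$. We set
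\begin{equation}\label{eq:steps}
\Delta_i=4\kappa\sqrt d\,L_0\,2^{-i/d},\qquad\eta_i=\frac{2^{-i/(2d)}}{8dR}.
\end{equation}
Then $\ell_t$ varies by at most $\Delta_i$ over the gains of $\K$ in a cell at depth $i$. Since $\sum_{i\ge0}2^{-i/(2d)}\le4d$, we also have $\sum_i\eta_i\le1/(2R)$.

Each internal node holds a weight $p_t(v)\in[0,1]$, with $p_0(v)=\frac12$. For a leaf, let $f_t(v)=\ell_t(K_v)$. For an internal node at depth $i$, let
\begin{equation}\label{eq:ogd}
f_t(v)=(1-p_t(v))f_t(v0)+p_t(v)f_t(v1),\qquad
p_{t+1}(v)=\Pi_{[0,1]}\Big[p_t(v)-\eta_i\,\frac{f_t(v1)-f_t(v0)}{\Delta_i}\Big].
\end{equation}
Both $f_t(v0)$ and $f_t(v1)$ are averages of $\ell_t$ over gains in the cell of $v$, so $|p_{t+1}(v)-p_t(v)|\le\eta_i$.

Thresholds $\theta_0,\dots,\theta_{I-1}$ are drawn once, independently and uniformly from $[0,1]$. At time $t$ we descend from the root, moving from the node $v_{t,i}$ at depth $i$ to its child $1$ if $\theta_i\le p_t(v_{t,i})$ and to its child $0$ otherwise. The gain at the resulting leaf is $K_t$.

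\textbf{Constructing the Buffer Zone:}
The gain can change only when a weight on the current path crosses its threshold. This gives a countdown $\tau_t$ to the earliest possible switch, and the countdown determines the mixing weight:
\begin{equation}\label{eq:tau}
\tau_t=\min_{0\le i<I}\Big(\frac{|p_t(v_{t,i})-\theta_i|}{\eta_i}-1\Big)_+,\qquad
\delta_t=\psi(\nu\tau_t),\qquad\nu=\frac{\gamma}{\max\{1,6\kappa^3b\}} .
\end{equation}
The algorithm tracks the reference
\begin{equation}\label{eq:ref}
(\hat x_t,\hat u_t)=(1-\delta_t)(x_t^{K_t},u_t^{K_t})+\delta_t\,(x_t^{K_{ss}},u_t^{K_{ss}}),
\end{equation}
where $x_t^{K_t}$ is the state that the gain $K_t$ would have reached had it been used from time $0$.

\begin{algorithm2e}[h]
\caption{OGD-ABZ}
\DontPrintSemicolon\LinesNumbered
\KwIn{Horizon $T$, policy $K_{ss}$, profile $\phi$.}
Build the policy tree and draw $\theta_0,\dots,\theta_{I-1}$.\;
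\For{$t=0,1,\dots,T$}{
Find $K_t$, then compute $\delta_t$ and $(\hat x_t,\hat u_t)$ from \eqref{eq:tau} and \eqref{eq:ref}.\;
Play $u_t=\hat u_t-K_{ss}(x_t-\hat x_t)$.\;
Receive $c_t$ and $x_{t+1}$, recover $w_t$, and update all weights by \eqref{eq:ogd}.\;}
\end{algorithm2e}

The tree has up to $(2T)^{mn}$ leaves, and building it requires finding points of $\K$. The purpose of the algorithm is to show that the lower bound below is tight.

\section{Theoretical Results}\label{sec:results}
We first give the guarantees of OGD-ABZ, then the matching lower bound, and finally the converse to \cite{jiang}. Theorem \ref{thm:lower} is proved in this section, and the other theorems in the Appendix.

\subsection{Safety Result}
\begin{theorem}\label{thm:safe}
Under Assumption \ref{as:buffer}, OGD-ABZ satisfies $\norm{x_t-\hat x_t}\le\phi(\delta_t)$ and $\norm{u_t-\hat u_t}\le\phi(\delta_t)$ for all $t\le T$, all costs and disturbances, and all values of the thresholds. In particular, it is safe.
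\end{theorem}

\subsection{Regret Analysis}
\begin{theorem}[Upper Bound]\label{thm:upper}
Under Assumption \ref{as:buffer},
\[
\Reg_T(\text{OGD-ABZ})\le C\,G\,R_\phi(T),
\]
where $C$ is polynomial in $m,n,\overline w,\kappa,\kappa_B,\gamma^{-1}$ and does not depend on $\phi$, $T$, $\X$ or $\U$.
\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:lower}
There are a system with $n=5$, $m=2$, $\overline w=1$, $(\kappa,\gamma)=(4,\frac12)$ and a set $\U$ with the following property. For every profile $\phi$ there is a set $\X$, independent of $T$, such that Assumptions \ref{as:strict} and \ref{as:buffer} hold and, for every $T\ge16$:
\begin{enumerate}
\item[(a)] every safe algorithm has $\Reg_T\ge G\,R_\phi(T)/1300$;
\item[(b)] every deterministic safe algorithm has $\Reg_T\ge G(T-1)/8$.
\end{enumerate}
Both sets are compact, symmetric and star-shaped about the origin. The bounds use linear costs and one constant disturbance sequence.
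\end{theorem}

Thus $R_\phi(T)$ is the minimax rate over instances with profile $\phi$. Individual instances may be easier.

\begin{corollary}[Power Profiles]\label{cor:power}
Fix $q\ge1$ and $0<\epsilon\le1/(4q)$. For $\phi(\delta)=\epsilon\delta^q$,
\[
R_\phi(T)=\begin{cases}\Theta(\sqrt T),&1\le q<2,\\ \Theta(\sqrt{T\log T}),&q=2,\\ \Theta(T^{1-1/q}),&q>2.\end{cases}
\]
\end{corollary}
\begin{proof}
We have $\psi(s)=e^{-\epsilon s}$ for $q=1$ and $\psi(s)=(1+(q-1)\epsilon s)^{-1/(q-1)}$ for $q>1$. In the three cases $\Psi(R)$ has order $1$, $\log R$ and $R^{(q-2)/(q-1)}$. Now solve $R^2=T\Psi(R)$, using $\sqrt T\le R\le T$.
\end{proof}

\subsection{Necessity of Convexity}
Assumption \ref{as:buffer} concerns the system and the sets together, whereas the guarantee of \cite{jiang} holds for a convex set whatever the system. The next theorem identifies all state constraint sets with the latter property. The reachable sets of a linear policy are symmetric and convex, so the relevant part of $\X$ is its \emph{core}
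\[
\Core(\X)=\{v\in\R^n:[-v,v]\subseteq\operatorname{int}\X\}.
\]
An \emph{instance over $\X$} is a choice of $m,A,B,\overline w,\kappa,\gamma$ and a convex $\U$, all independent of $T$, that satisfies Assumption \ref{as:strict}.

\begin{theorem}[Converse]\label{thm:convex}
Let $n\ge3$, and let $\X\subseteq\R^n$ be closed with $0\in\operatorname{int}\X$.
\begin{enumerate}
\item[(a)] If $\Core(\X)$ is convex, every instance over $\X$ admits a safe algorithm with $\Reg_T=\mathcal O(\sqrt T)$.
\item[(b)] If $\Core(\X)$ is not convex, there is an instance over $\X$, with $m=1$ and $\U=[-2,2]$, on which every safe algorithm has $\Reg_T=\Omega(T)$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem \ref{thm:lower}}
The state is $x=(a,y^1,y^2,z^1,z^2)$, the input is $u=(u^1,u^2)$, and
\begin{equation}\label{eq:hard}
a_{t+1}=w_t^a,\qquad y^i_{t+1}=u_t^i+w_t^{y,i},\qquad z^i_{t+1}=a_t+y_t^i-u_t^i+w_t^{z,i},\qquad i=1,2 .
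\end{equation}
For $r\ge0$ let $\Phi(r)=2\phi(\min\{r,1\})$, a nondecreasing $\frac12$-Lipschitz function. The constraints are
\begin{align*}
\mathcal P&=\{(y,z):|y|\le2,\ |z|\le3+\Phi(2-|y|)\},\\
\X&=\{x:|a|\le2,\ (y^1,z^1)\in\mathcal P,\ (y^2,z^2)\in\mathcal P\},\\
\U&=\{u:|u^1|+3|u^2|\le1\}\cup\{u:3|u^1|+|u^2|\le1\}.
\end{align*}
The set $\U$ prevents both inputs from being large at once. The set $\X$ will limit how fast a large input can be reduced. Let $K_{ss}=0$, and let $K^{(1)}$ and $K^{(2)}$ be the policies $u=(a,0)$ and $u=(0,a)$.

\begin{lemma}\label{lem:instance}
The gains $K_{ss},K^{(1)},K^{(2)}$ belong to $\K$, and Assumptions \ref{as:strict} and \ref{as:buffer} hold.
\end{lemma}
\begin{proof}
Let $Q=\operatorname{diag}(\frac14,1,1,4,4)$. For each of the three gains, $Q^{-1}(A-BK)Q$ has four nonzero entries, each of size at most $\frac14$. Its norm is therefore at most $\frac12$, and the gain is $(4,\frac12)$-strongly stable. All three policies keep $|a|\le1$, $|y^i|\le2$, $|z^i|\le3$ and $u\in\U$, so they are safe. Under $K_{ss}$ we also have $|y^i|\le1$ and $u=0$.

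Mix any point of $\X\times\U$ with any point reached by $K_{ss}$, giving the latter weight $\delta$, and perturb every coordinate by at most $\phi(\delta)\le\delta/4$. We check that the result is feasible. Its $a$-coordinate has size at most $2-\delta+\delta/4$. Its input lies in $\U$, because each of the two convex pieces of $\U$ contains $[-\frac14,\frac14]^2$.

Let $(y,z)\in\mathcal P$ be one of the original pairs and $(y',z')$ the resulting pair. Put $r=\min\{2-|y|,1\}$ and $r'=(1-\delta)r+\delta\le1$. Then
\[
2-|y'|\ge r'-\phi(\delta)\ge0,\qquad|z'|\le3+2(1-\delta)\phi(r)+\phi(\delta).
\]
Since $\phi(s)/s$ is nondecreasing and $r'\ge\max\{r,\delta\}$, we have $\phi(r')\ge(1-\delta)\phi(r)+\phi(\delta)$. Hence
\[
\Phi(2-|y'|)\ge2\phi(r')-\tfrac12\phi(\delta)\ge|z'|-3 .
\]
This proves Assumption \ref{as:buffer}. The case $\delta=1$ gives Assumption \ref{as:strict} with $\epsilon_*=\phi(1)$.
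\end{proof}

From now on every coordinate of every $w_t$ equals $1$, so $a_t=1$ for $t\ge1$. Let $c_0=c_T=0$. For $1\le t\le T-1$ and numbers $\xi_t\in[-1,1]$ to be chosen, let
\begin{equation}\label{eq:cost}
c_t(x,u)=-\frac G2\Big[u^1+u^2+\frac{\xi_t}4(u^1-u^2)\Big].
\end{equation}
These costs satisfy Assumption \ref{as:cost}.

Fix a safe algorithm $\A$. In this subsection $\delta_t=1-\max\{u_t^1,u_t^2\}\ge0$ measures how far $\A$ holds back. We set $\sigma_t=1$ if $u_t^1\ge u_t^2$ and $\sigma_t=-1$ otherwise. Every $u\in\U$ satisfies
\begin{equation}\label{eq:U}
\max\{u^1,u^2\}+3\min\{u^1,u^2\}\le1 .
\end{equation}
So at $u_t$ the bracket in \eqref{eq:cost} is at most
\[
\Big(1+\frac{\sigma_t\xi_t}4\Big)(1-\delta_t)+\Big(1-\frac{\sigma_t\xi_t}4\Big)\frac{\delta_t}3\le1+\frac{\sigma_t\xi_t}4-\frac{\delta_t}3 .
\]
Under $K^{(1)}$ and $K^{(2)}$ it equals $1+\xi_t/4$ and $1-\xi_t/4$. Therefore
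\begin{equation}\label{eq:split}
\frac2G\Big(J_T(\A)-\inf_{K\in\K}J_T(K)\Big)\ \ge\
\underbrace{\frac14\Big|\sum_{t=1}^{T-1}\xi_t\Big|}_{\text{Hindsight Gain}}
\ -\ \underbrace{\sum_{t=1}^{T-1}\Big(\frac{\sigma_t\xi_t}4-\frac{\delta_t}3\Big)}_{\text{Online Gain}} .
\end{equation}
If $\A$ is deterministic, the sequence $\xi_t=-\sigma_t$ can be computed before play, and \eqref{eq:split} gives part (b).

For part (a), we first show that a change of side has to be prepared in advance.

\begin{lemma}[Commitment]\label{lem:commit}
If $1\le t<t+j\le T-1$ and $\sigma_{t+j}\ne\sigma_t$, then $\delta_t\ge\frac34\psi(4j)$.
\end{lemma}
\begin{proof}
Let $i=1$ if $\sigma_t=1$ and $i=2$ otherwise. Put $r_k=1-u_k^i\in[0,2]$, so that $r_t=\delta_t$. At time $t+j$, input $i$ is the smaller one, so \eqref{eq:U} gives $r_{t+j}\ge\frac34$.

For $1\le k\le T-1$, equation \eqref{eq:hard} gives $y^i_{k+1}=2-r_k$ and $z^i_{k+1}=3+r_k-r_{k-1}$. Safety forces $r_k-r_{k-1}\le\Phi(r_k)$. As $\Phi$ is $\frac12$-Lipschitz, it follows that $r_k\le r_{k-1}+2\Phi(r_{k-1})$. Hence, if $r_{k-1}<\psi(s+4)$ for some $s\ge0$, then convexity of $\psi$ gives
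\begin{equation}\label{eq:speed}
r_k<\psi(s+4)+4\phi(\psi(s+4))=\psi(s+4)-4\psi'(s+4)\le\psi(s).
\end{equation}
Choose $s_0$ with $\psi(s_0)=\frac34$. If $r_t<\frac34\psi(4j)$, then $r_t<\psi(s_0+4j)$ by Proposition \ref{prop:psi}(b). Applying \eqref{eq:speed} $j$ times yields $r_{t+j}<\frac34$, a contradiction.
\end{proof}

The adversary plays runs of equal signs, with lengths matched to Lemma \ref{lem:commit}. Let
\[
F(j)=\tfrac12\,\psi(4j)\,(1-4j/R)_+ .
\]
A product of nonnegative, nonincreasing convex functions has the same three properties. So there is a random integer $\Lambda\ge1$ with $\Prob(\Lambda>j)=F(j)-F(j+1)$ for all $j\ge1$. Since $R\ge\sqrt T\ge4$, it satisfies
\begin{equation}\label{eq:run}
\E(\Lambda-j)_+=F(j)\quad(j\ge1),\qquad\E\Lambda=1+F(1)\le\tfrac32,\qquad\Lambda\le\lceil R/4\rceil\le R/2\le T/2 .
\end{equation}
Let $\Lambda_1,\Lambda_2,\dots$ be copies of $\Lambda$ and $\zeta_1,\zeta_2,\dots$ be uniform signs, all independent of one another and of the algorithm. Set $t_1=1$, $t_{k+1}=t_k+\Lambda_k$, and $\xi_t=\zeta_k$ for $t_k\le t<t_{k+1}$. The part of run $k$ that falls in $[1,T-1]$ has length $\tilde\Lambda_k=\min\{\Lambda_k,(T-t_k)_+\}$.

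\begin{lemma}[Online Gain]\label{lem:online}
$\E\sum_{t=1}^{T-1}(\sigma_t\xi_t/4-\delta_t/3)\le0$.
\end{lemma}
\begin{proof}
Condition on the algorithm's random seed and the first $k-1$ runs, and suppose $t_k\le T-1$. This determines $t_k$ and $u_{t_k}$, and leaves the law of $(\Lambda_k,\zeta_k)$ unchanged. Let $j_k$ be the least integer $j\ge1$ with $\frac34\psi(4j)\le\delta_{t_k}$. If there is none, put $j_k=\infty$ and $F(\infty)=\psi(\infty)=0$. By Lemma \ref{lem:commit}, $\sigma_{t_k+j}=\sigma_{t_k}$ for all $j<\min\{j_k,\tilde\Lambda_k\}$. Thus
\[
\sum_{j=0}^{\tilde\Lambda_k-1}\sigma_{t_k+j}\,\zeta_k\le\sigma_{t_k}\zeta_k\tilde\Lambda_k+2(\Lambda_k-j_k)_+ .
\]
The first term has conditional mean zero. By \eqref{eq:run}, the second has conditional mean $2F(j_k)\le\psi(4j_k)\le\frac43\delta_{t_k}$. Summing over the at most $T$ runs and using $\delta_t\ge0$, we obtain $\E\sum_t\sigma_t\xi_t\le\frac43\E\sum_t\delta_t$.
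\end{proof}

\begin{lemma}[Hindsight Gain]\label{lem:hindsight}
$\E\big|\sum_{t=1}^{T-1}\xi_t\big|\ge R/162$.
\end{lemma}
\begin{proof}
From $\Lambda^2=\Lambda+2\sum_{j\ge1}(\Lambda-j)_+$ and $2F(0)=1$ we get
\[
\E\Lambda^2\ge2\sum_{j\ge0}F(j)\ge\frac14\int_0^R\psi(s)\Big(1-\frac sR\Big)ds\ge\frac{\Psi(R)}8=\frac{R^2}{8T}.
\]
The third inequality is Chebyshev's integral inequality for two decreasing functions. Put $N=\lceil T/8\rceil$, $V=N\,\E\Lambda^2\ge R^2/64$ and $M=\sum_{k\le N}\zeta_k\tilde\Lambda_k$. Conditioning on all lengths and the first $N$ signs shows that $\E|\sum_t\xi_t|\ge\E|M|$.

For $k\le N$ we have $\E t_k\le1+3T/16\le T/4$. The event $t_k\le T/2$ therefore has probability at least $\frac12$. It is independent of $\Lambda_k$ and implies $\tilde\Lambda_k=\Lambda_k$, so $\E M^2\ge V/2$. Averaging over the signs first,
\[
\E M^4\le3\,\E\Big(\sum_{k\le N}\Lambda_k^2\Big)^2\le3\Big(V^2+\frac{R^2}4V\Big)\le51V^2 .
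\]
H\"older's inequality now gives $\E|M|\ge(\E M^2)^{3/2}(\E M^4)^{-1/2}\ge\sqrt{V/408}\ge R/162$.
\end{proof}

By \eqref{eq:split} and Lemmas \ref{lem:online} and \ref{lem:hindsight}, the expected regret averaged over the random costs is at least $GR/1296$. Some fixed cost sequence attains at least this average, which proves part (a). \hfill$\square$

The restriction to oblivious adversaries in Theorem \ref{thm:upper} is also necessary. An adversary that sees past inputs can play $\xi_t=-\sigma_{t-1}$ when $t\ge2$ and $\delta_{t-1}<3/(4e)$, and $\xi_t=0$ otherwise. Since $\psi(4)\ge1/e$, Lemma \ref{lem:commit} shows that the right side of \eqref{eq:split} is then at least $(T-2)/(4e)$.

\section{Examples}\label{sec:examples}
\textbf{Circular obstacles.}
Take $\phi(\delta)=(3-\sqrt{9-\delta^2})/2$. Then $\mathcal P$ is the rectangle $|y|\le2$, $|z|\le6-\sqrt8$, minus four open discs of radius $3$ centered at $(\pm2,\pm6)$. We have $\delta^2/12\le\phi(\delta)\le\delta^2/11$, and enlarging $\phi$ decreases both $\psi$ and $R_\phi$. By Theorems \ref{thm:upper} and \ref{thm:lower} and Corollary \ref{cor:power}, the optimal regret on this one fixed instance is $\Theta(\sqrt{T\log T})$.

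\textbf{One small obstacle.}
In $\R^3$, fix nonzero orthogonal vectors $x^\circ$ and $g$ with $\norm{x^\circ\pm g}<1$. Let $\X$ be the closed unit ball minus an open ball of radius $r$ about $x^\circ$. For all small $r>0$, the points $x^\circ\pm g$ lie in $\Core(\X)$ and their midpoint does not. By Theorem \ref{thm:convex}, however small the obstacle is, some system with a strictly safe linear policy forces linear regret.

\section{Conclusion}\label{sec:conclusion}
As a condition on the state constraint set alone, the convexity assumed in \cite{jiang} can be weakened to convexity of the core and, for $n\ge3$, no further. Under the joint condition of Assumption \ref{as:buffer}, randomization restores sublinear regret, and \eqref{eq:R} gives the minimax rate. We have not settled Theorem \ref{thm:convex}(b) for $n=2$, nor the optimal dependence of Theorem \ref{thm:upper} on the dimensions. It would also be useful to find nonconvex sets for which the rate can be attained efficiently.

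\appendix

\subsection{Supporting Results}\label{app:support}

\begin{proof}[Proof of Proposition \ref{prop:psi}]
A profile is increasing, and $\phi(\delta)/\delta$ is nondecreasing and at most $\frac14$.

(a) We have $-\psi/4\le\psi'<0$, so $\psi$ decreases and $\psi(s)\ge e^{-s/4}$. Its limit is a zero of $\phi$, hence is $0$. The derivative $-\phi(\psi)$ increases, so $\psi$ is convex.

(b) The derivative $(\log\psi)'=-\phi(\psi)/\psi$ is nondecreasing. Thus $\log\psi$ is convex and vanishes at $0$, so it is superadditive.

(c) The positive Lipschitz function $v=\phi\circ\psi$ satisfies $|v'|\le|\psi'|/4=v/4$ almost everywhere. Integrate $(\log v)'$.

(d) The average $\Psi(S)/S$ decreases from $1$ to $0$, so $\Psi(S)/S^2$ decreases strictly from $\infty$ to $0$. This gives existence and uniqueness. Since $\Psi(\sqrt T)\ge4(1-e^{-\sqrt2/4})>1$, we have $R\ge\sqrt T$. Finally, $R/T=\Psi(R)/R$ is at most $1$ and tends to $0$.
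\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lip}]
Strong stability gives $\norm{(A-BK)^j}\le\kappa^2(1-\gamma)^j$, and $\norm{w_t}\le\sqrt n\,\overline w$. The first two bounds follow. Next,
\[
x_{t+1}^K-x_{t+1}^{K'}=(A-BK)(x_t^K-x_t^{K'})-B(K-K')x_t^{K'} ,
\]
so $\lVert x_t^K-x_t^{K'}\rVert\le\kappa^2\kappa_Bb\,\gamma^{-1}\norm{K-K'}$. Also $\lVert u_t^K-u_t^{K'}\rVert\le\kappa\lVert x_t^K-x_t^{K'}\rVert+b\norm{K-K'}$. Apply Assumption \ref{as:cost} with $D=\kappa b+1$.
\end{proof}

\subsection{Proofs related to Theorem \ref{thm:safe}}

\begin{lemma}[Countdown]\label{lem:countdown}
For every $t<T$ we have $|\tau_{t+1}-\tau_t|\le1$. If $K_{t+1}\ne K_t$, then $\delta_t=\delta_{t+1}=1$.
\end{lemma}
\begin{proof}
If the path in the tree is the same at times $t$ and $t+1$, each term in \eqref{eq:tau} changes by at most $1$. Otherwise, let $v$ be the last common node and $i$ its depth. Then $\theta_i$ lies between $p_t(v)$ and $p_{t+1}(v)$, so it is within $\eta_i$ of both. Hence $\tau_t=\tau_{t+1}=0$.
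\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:safe}]
Let $e_t=x_t-\hat x_t$, so that $e_0=0$ and $u_t-\hat u_t=-K_{ss}e_t$. By linearity,
\[
x_{t+1}=(1-\delta_t)x_{t+1}^{K_t}+\delta_tx_{t+1}^{K_{ss}}+(A-BK_{ss})e_t .
\]
By Lemma \ref{lem:countdown}, replacing $K_{t+1}$ by $K_t$ does not change $\hat x_{t+1}$. Therefore
\[
e_{t+1}=(A-BK_{ss})e_t+(\delta_{t+1}-\delta_t)\big(x_{t+1}^{K_t}-x_{t+1}^{K_{ss}}\big).
\]
For $1\le j\le t$, the values $\tau_{t-j}$ and $\tau_{t-j+1}$ are within $1$ of each other and within $j$ of $\tau_t$. Since $|\psi'|=\phi\circ\psi$, Proposition \ref{prop:psi}(c) gives
\[
|\delta_{t-j+1}-\delta_{t-j}|\le\nu e^{\nu j/4}\phi(\delta_t).
\]
Using $\nu\le\gamma$ and $1-e^{-3\gamma/4}\ge\gamma/2$, we obtain
\[
\norm{e_t}\le2b\kappa^2\nu\,\phi(\delta_t)\sum_{j\ge1}(1-\gamma)^{j-1}e^{\gamma j/4}
\le2b\kappa^2\nu\,\phi(\delta_t)\,\frac{e^{1/4}}{1-e^{-3\gamma/4}}
\le\frac{6b\kappa^2\nu}\gamma\,\phi(\delta_t)\le\frac{\phi(\delta_t)}\kappa .
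\]
Both tracking bounds follow. Assumption \ref{as:buffer} places $(\hat x_t,\hat u_t)$ in $\X_{\phi(\delta_t)}\times\U_{\phi(\delta_t)}$, so $(x_t,u_t)\in\X\times\U$.
\end{proof}

\subsection{Proofs related to Theorem \ref{thm:upper}}
Fix the costs and disturbances. The weights $p_t(v)$ and the losses $f_t(v)$ are then deterministic, and the node $v_{t,i}$ depends only on $\theta_0,\dots,\theta_{i-1}$.

\begin{lemma}[Selection Cost]\label{lem:select}
For every $K\in\K$, $\ \E\sum_{t=0}^T\big(\ell_t(K_t)-\ell_t(K)\big)\le19d^2\Delta_0R$.
\end{lemma}
\begin{proof}
Independence of the thresholds gives $\E\ell_t(K_t)=f_t(\text{root})$. At a node $v$ of depth $i$, update \eqref{eq:ogd} is OGD on $[0,1]$ with gradients $g_t=(f_t(v1)-f_t(v0))/\Delta_i\in[-1,1]$. For $p\in\{0,1\}$, nonexpansiveness of the projection gives
\[
2\eta_i\,g_t\,(p_t(v)-p)\le(p_t(v)-p)^2-(p_{t+1}(v)-p)^2+\eta_i^2 .
\]
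Summing over $t$ shows that either child $v'$ of $v$ satisfies
\[
\sum_{t=0}^T\big(f_t(v)-f_t(v')\big)\le\Delta_i\Big(\frac1{2\eta_i}+\eta_iT\Big).
\]
Add these inequalities along a path whose cells contain $K$. At its leaf $v$ we have $f_t(v)-\ell_t(K)\le\Delta_I\le\Delta_0/T$. By \eqref{eq:steps}, the total is at most
\[
16d^2\Delta_0R+\frac{\Delta_0T}{2R}+2\Delta_0\le19d^2\Delta_0R,
\]
where we used $R\ge\sqrt T$.
\end{proof}

\begin{lemma}[Buffer Cost]\label{lem:buffer}
$\E\sum_{t=0}^T\delta_t\le4R/\nu$.
\end{lemma}
\begin{proof}
The threshold $\theta_i$ is independent of $p_t(v_{t,i})$. A union bound gives, for $s\ge0$,
\[
\Prob(\tau_t\le s)\le\sum_i2\eta_i(s+1)\le\frac{s+1}R .
\]
So $\tau_t$ stochastically dominates $(S-1)_+$, where $S$ is uniform on $[0,R]$. As $\psi$ is decreasing and $\nu\le1$,
\[
\E\delta_t\le\frac1R\int_0^R\psi\big(\nu(s-1)_+\big)\,ds\le\frac1R+\frac{\Psi(R)}{\nu R}=\frac1R+\frac R{\nu T}\le\frac{2R}{\nu T}.
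\]
Sum over the $T+1\le2T$ steps.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Theorem \ref{thm:safe}, Proposition \ref{prop:lip} and $\phi(\delta)\le\delta/4$, we have $\norm{x_t},\norm{u_t}\le\kappa b+1$ and
\[
\lVert x_t-x_t^{K_t}\rVert+\lVert u_t-u_t^{K_t}\rVert\le(4\kappa b+1)\delta_t .
\]
Hence $c_t(x_t,u_t)\le\ell_t(K_t)+G_0(4\kappa b+1)\delta_t$. Lemmas \ref{lem:select} and \ref{lem:buffer} give
\[
\Reg_T(\text{OGD-ABZ})\le\Big(19d^2\Delta_0+\frac{4G_0(4\kappa b+1)}\nu\Big)R_\phi(T).\qedhere
\]
\end{proof}

\subsection{Proofs related to Theorem \ref{thm:convex}}
Write $\Core=\Core(\X)$. This set is open, because segments are compact, and $\lambda\Core\subseteq\Core$ for $|\lambda|\le1$.

\begin{proof}[Proof of Theorem \ref{thm:convex}(a)]
The closure $\X'$ of $\Core$ is a convex subset of $\X$. If $E=-E\subseteq\X$ is convex and has nonempty interior, then $\operatorname{int}E\subseteq\Core$, so $E\subseteq\X'$.

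This applies to the set of states reachable under $K\in\K$ at any time $1\le t\le T$, which is symmetric and convex and contains $\W$. It also applies to each reachable set of $K_{ss}$ enlarged by $[-\epsilon_*,\epsilon_*]^n$. Thus every $K\in\K$ is safe for $\X'\times\U$, and $K_{ss}$ keeps its margin $\epsilon_*$ there. Convexity of $\X'\times\U$ gives Assumption \ref{as:buffer} with $\phi(\delta)=\min\{\epsilon_*,\frac14\}\,\delta$. Now apply Theorems \ref{thm:safe} and \ref{thm:upper} and Corollary \ref{cor:power}.
\end{proof}

\begin{lemma}\label{lem:hole}
If $\Core$ is not convex, there are linearly independent vectors $x^\circ$ and $g$ with $x^\circ\notin\X$ and $v_\pm:=x^\circ\pm g\in\Core$.
\end{lemma}
\begin{proof}
An open set that is closed under midpoints is convex. So there are $v_\pm\in\Core$ whose midpoint is not in $\Core$. After multiplying both by a suitable $\lambda\in[-1,1]$, we may assume that the midpoint is not in $\operatorname{int}\X$. It is then a limit of points outside $\X$. Since $\Core$ is open, a small common translation keeps $v_\pm$ in $\Core$ and moves the midpoint to some $x^\circ\notin\X$.

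If $x^\circ$ and $g$ were dependent, then $v_+$ and $v_-$ would lie on one line through the origin. The point $x^\circ$ would belong to the longer of the two segments $[-v_\pm,v_\pm]\subseteq\X$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}(b)]
We build a slow system that the disturbance pushes toward $x^\circ$. The agent has to settle on one side of $x^\circ$ and cannot cross afterwards.

\emph{The instance.} Take $x^\circ$, $g$ and $v_\pm$ from Lemma \ref{lem:hole}. Choose $\rho>0$ so that $\X$ contains the closed Euclidean $\rho$-neighborhoods of both segments $[-v_\pm,v_\pm]$ and misses the closed $\rho$-ball about $x^\circ$. Put
\[
\mu=\min\Big\{\frac12,\frac{\rho}{8\norm g}\Big\},\qquad\overline w=\frac{\mu\rho}{4\sqrt n}.
\]
Since $n\ge3$, there is a vector $h$ orthogonal to $x^\circ$ and $g$ with $\overline w\norm h_1=1$. Let $P$ be the orthogonal projection onto $\operatorname{span}(x^\circ,g)$, and set
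\[
A=(1-\mu)P+\mu\,x^\circ h^\top,\qquad B=\mu g,\qquad\U=[-2,2].
\]
As $h^\top A=0$ and $h^\top B=0$, we have $h^\top x_{t+1}=h^\top w_t\in[-1,1]$. By induction, $x_t=\alpha_tx^\circ+\beta_tg+y_t$, where all three sequences start at zero and
\[
\alpha_{t+1}=(1-\mu)\alpha_t+\mu h^\top x_t,\qquad\beta_{t+1}=(1-\mu)\beta_t+\mu u_t,\qquad y_{t+1}=(1-\mu)Py_t+w_t .
\]
For inputs in $\U$, it follows that $|\alpha_t|\le1$, $|\beta_t|\le2$ and $\norm{y_t}\le\sqrt n\,\overline w/\mu=\rho/4$.

Under the policy $u=\pm h^\top x$ we have $|u_t|\le1$ and $x_t=\alpha_tv_\pm+y_t$. Both policies are therefore strictly safe for all time. Their closed-loop matrices map $\R^n$ into $\operatorname{span}(x^\circ,g)$ and act on this plane as multiplication by $1-\mu$. They are thus stable, and hence $(\kappa,\gamma)$-strongly stable for some common $\kappa$ and $\gamma$ \cite{cohen}. So both belong to $\K$, and Assumption \ref{as:strict} holds.

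\emph{The adversary.} Use the constant disturbance $w_t=\overline w\operatorname{sign}(h)$. Then $h^\top x_t=1$ for $t\ge1$, and $\alpha_t\to1$ whatever the inputs. Fix $t_0\ge1$ such that $(1-\alpha_t)\norm{x^\circ}\le\rho/4$ for all $t\ge t_0$, and let $T>t_0$. For $t_0\le t\le T$, safety requires $\norm{x_t-x^\circ}>\rho$, so
\[
|\beta_t|>\frac\rho{2\norm g}\ge4\mu .
\]
On the other hand, $|\beta_{t+1}-\beta_t|=\mu|u_t-\beta_t|\le4\mu$. Hence $\beta_t$ has a constant sign on $[t_0,T]$.

Let $c_t=0$ for $t<t_0$ and $c_t(x,u)=\frac G4(u-\zeta)^2$ for $t\ge t_0$, where $\zeta\in\{-1,1\}$. These costs are nonnegative and satisfy Assumption \ref{as:cost}, and the policy $u=\zeta h^\top x$ pays nothing. The law of $\beta_{t_0}$ does not depend on $\zeta$, so we can choose $\zeta$ with $\Prob(\zeta\beta_{t_0}<0)\ge\frac12$. On this event,
\[
\sum_{t=t_0}^{T-1}\zeta u_t=\sum_{t=t_0}^{T-1}\zeta\beta_t+\frac{\zeta(\beta_T-\beta_{t_0})}\mu\le\frac4\mu .
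\]
Since $(u-\zeta)^2\ge1-2\zeta u$, every safe algorithm has $\Reg_T\ge\frac G8\,(T-t_0-8/\mu)$.
\end{proof}

\end{document}
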